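# Backward Induction with Imprecise Utilities: Short Proofs of Exactness and Polynomial Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the guarantees obtained by Benabbou and Perny for decision trees with a partially known utility function. We first show that their backward induction returns exactly the possibly optimal lotteries. We then show that its interactive version finds a near-optimal lottery in polynomial time, with polynomially many queries. One induction, carried out for a fixed utility function, replaces the study of dominance between sets of lotteries. The complexity analysis rests on a one-line inequality, which also lowers the query bound by one query per outcome. The algorithms are unchanged.

## 1 Introduction

Incremental elicitation seeks a good decision while learning only part of the preferences of the Decision Maker (DM). A standard method maintains a set of admissible utility functions and asks questions until some alternative has small regret for all of them [Wang and Boutilier, 2003; Boutilier *et al.*, 2006]. Benabbou and Perny [2017] adapted this method to decision trees, where policies are too numerous to list. Their main result is that a near-optimal policy can be found with polynomial time and query complexity (their Proposition 11 and the regret guarantee preceding it). Their longest argument shows that the underlying backward induction computes exactly the possibly optimal lotteries (their Proposition 8). We prove all of these statements.

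Exactness results of this kind are usually derived from algebraic properties of the pruning rule. Benabbou and Perny use six auxiliary propositions on a dominance relation and its undominated elements, including an iterated elimination argument. For imprecise probabilities, Huntley and Troffaes [2012] obtain the analogous result from a general theorem requiring four properties of a choice function. Possibly optimal solutions have also been computed in constraint optimization [Wilson *et al.*, 2015] and in influence diagrams [Marinescu *et al.*, 2017].

Our contribution is to show that no such intermediate theory is needed here. The ingredients we use instead are classical. Analyzing a set-valued dynamic program one utility at a time is the approach of Barrett and Narayanan [2008], and the exchange step is the optimality principle of Bellman [1957]. Bounding minimax regret through an optimistic choice comes from the analysis of the halve-largest-gap strategy by Boutilier *et al.* [2006]. The counting of bisections and optimizations follows Benabbou and Perny.

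Let $T$ be a decision tree with $n$ nodes, whose root $R$ is a decision node. Its leaves carry outcomes, which form a set $X$. Each child $B$ of a chance node has a known probability $p_B$. A *lottery* $\ell$ is a probability distribution on $X$, and $\ell^x$ is the lottery giving $x$ with certainty. For any real function $u$ on $X$, write
$$f(\ell,u)=\sum_{x\in X}\ell(x)u(x).$$

A policy selects a child at each decision node that it reaches. Choices in disjoint subtrees can be combined freely, so the set of lotteries induced by policies starting at a node $A$ is
$$
\mathcal L(A)=
\begin{cases}
\{\ell^x\} & \text{if $A$ is a leaf with outcome $x$,}\\
\sum_B p_B\,\mathcal L(B) & \text{if $A$ is a chance node,}\\
\bigcup_B \mathcal L(B) & \text{if $A$ is a decision node.}
\end{cases}
$$
Here $B$ ranges over the children of $A$, and $\sum_B p_B\mathcal L(B)=\{\sum_B p_B\ell_B:\ell_B\in\mathcal L(B)\}$. Terms with $p_B=0$ have no effect and are omitted from all such sums.

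Both algorithms work from the leaves to the root, keeping a set $K(A)$ at each node:

- At a leaf with outcome $x$, $K(A)=\{\ell^x\}$.
- At a chance node, $K(A)=\sum_B p_BK(B)$.
- At a decision node, $K(A)$ is a nonempty subset of the *candidates* $L(A)=\bigcup_BK(B)$.

Thus every lottery kept or considered at $A$ belongs to $\mathcal L(A)$. The algorithms differ only in how they select among candidates. Section 2 treats selection without queries and Section 3 treats interactive selection. Section 4 describes the linear programs involved.

## 2 Finding the Possibly Optimal Lotteries

Let $U$ be any nonempty set of utility functions. The *possibly optimal* elements of a finite nonempty set $L$ of lotteries are
$$PO_U(L)=\bigcup_{u\in U}\ \arg\max_{\ell\in L}f(\ell,u).$$

> **Algorithm PRUNE.** At each decision node $D$, set $K(D)=PO_U(L(D))$. Return $K(R)$.

This is Algorithm 1 of Benabbou and Perny. They discard a candidate when, for every $u\in U$, some candidate is strictly better. That condition is the negation of membership in $PO_U(L(D))$.

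**Proposition 1.** *The output of PRUNE is $PO_U(\mathcal L(R))$.*

*Proof.* Fix $u\in U$, and call a lottery *best* in a set if it maximizes $f(\cdot,u)$ there. We show by induction from the leaves that
$$\text{every best lottery $\ell$ of $\mathcal L(A)$ belongs to $K(A)$.}\tag{1}$$
This is immediate at a leaf.

At a chance node, write $\ell=\sum_Bp_B\ell_B$ with $\ell_B\in\mathcal L(B)$. Each $\ell_B$ is best in $\mathcal L(B)$, since replacing it by a better lottery would improve $\ell$. So each $\ell_B$ lies in $K(B)$, and $\ell\in K(A)$.

At a decision node, $\ell$ lies in some $\mathcal L(B)\subseteq\mathcal L(A)$ and is best there, so $\ell\in K(B)\subseteq L(A)$. It is also best in $L(A)\subseteq\mathcal L(A)$, so it is kept.

Applying (1) at the root for each $u\in U$ gives $PO_U(\mathcal L(R))\subseteq K(R)$. Conversely, any $\ell\in K(R)$ is best in $L(R)$ for some $u\in U$. By (1), $L(R)$ contains a best lottery of $\mathcal L(R)$ for that $u$. Hence $\ell$ is best in $\mathcal L(R)$ too. □

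**Example 1.** *Let the root offer $\ell_1=\ell^x$, $\ell_2=\frac12\ell^y+\frac12\ell^z$ and $\ell_3=\frac12\ell_1+\frac12\ell_2$. Suppose that $u(y)=0$, $u(z)=1$ and $u(x)$ is free in $[0,1]$. Then $\ell_3$ is optimal when $u(x)=\frac12$, although deleting it never changes the optimal value. Proving that optimal values are preserved would therefore not suffice for Proposition 1. This is why (1) follows every maximizer.*

## 3 Interactive Elicitation in the Tree

Utilities now take values in $[0,1]$, with $u(x^\bot)=0$ and $u(x^\top)=1$ for a worst and a best outcome. Max regret and minimax regret are
$$MR(\ell,L,U)=\max_{\ell'\in L}\ \sup_{u\in U}\,\{f(\ell',u)-f(\ell,u)\},$$
$$MMR(L,U)=\min_{\ell\in L}MR(\ell,L,U).$$
For the current set $U$, put $\overline u(x)=\sup_{u\in U}u(x)$ and $\underline u(x)=\inf_{u\in U}u(x)$. The *width* of $x$ is $\overline u(x)-\underline u(x)$.

A *query at $x$* asks the DM to compare $\ell^x$ with the gamble giving $x^\top$ with probability $\lambda=(\overline u(x)+\underline u(x))/2$ and $x^\bot$ otherwise. The answer restricts $U$ by $u(x)\ge\lambda$ or by $u(x)\le\lambda$. If $x$ has positive width, either answer leaves $U$ nonempty and at least halves that width. No width ever increases.

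Let $h(A)$ be the largest number of decision nodes on a path from $A$ to a leaf, counting $A$ itself if it is one. Given a tolerance $\delta>0$, set $\eta=h(R)$ and $\varepsilon=\delta/\eta$. The following is Algorithm 3 of Benabbou and Perny.

> **Algorithm ELICIT.** At each decision node $D$:
>
> 1. Set $L=PO_U(L(D))$.
> 2. While $MMR(L,U)>\varepsilon$, query an outcome of largest width among those occurring in lotteries of $L$, and update $U$.
> 3. Keep one lottery of $L$ minimizing $MR(\cdot,L,U)$.
>
> Return the lottery kept at $R$.

Every set $K(A)$ is now a singleton, which we write $\{k_A\}$. We first bound the work done in step 2.

**Proposition 2.** *If all outcomes occurring in lotteries of $L$ have width at most $w$, then $MMR(L,U)\le w$.*

*Proof.* Let $\ell$ maximize $f(\cdot,\overline u)$ over $L$ (the function $\overline u$ need not belong to $U$). For all $\ell'\in L$ and $u\in U$,
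$$f(\ell',u)\le f(\ell',\overline u)\le f(\ell,\overline u)\le f(\ell,u)+w.\qquad\square$$

Below, an *optimization over $U$* means testing whether one candidate is possibly optimal, or maximizing a linear function of $u$. The original analysis takes each of these to cost $poly(n)$ time. Section 4 gives the corresponding linear programs.

**Proposition 3.** *Whatever the answers, ELICIT asks at most*
$$q=|X|\max\{0,\lceil\log_2(\eta/\delta)\rceil\}$$
*queries and performs $O(n^2(q+1))$ optimizations over $U$. Since $|X|,\eta\le n$, its query and time complexities are $O(poly(n,1/\delta))$.*

*Proof.* By Proposition 2, a queried outcome has width greater than $\varepsilon$. After $j$ queries at that outcome, its width is at most $2^{-j}$. It is therefore never queried again once $j\ge\log_2(1/\varepsilon)$, which gives the bound $q$.

A decision node with $m$ children has at most $m$ candidates, because each child keeps one lottery. Its pruning and its first table of pairwise regrets take $O(m^2)$ optimizations, for a total of $O(n^2)$ over the tree. Each query takes $O(n^2)$ more, to compute the widths and refresh the table. The remaining work is to compare these values and to form one weighted sum of lotteries per chance node. □

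It remains to bound the regret of the output. Benabbou and Perny observe that local losses add up along paths. Fixing one utility function, as in Section 2, makes this precise even though $U$ changes during the run.

**Proposition 4.** *If $U^*$ is the final set of admissible utilities, then $MR(k_R,\mathcal L(R),U^*)\le\delta$.*

*Proof.* Fix $u\in U^*$. Since $U$ only shrinks, $u$ was admissible throughout. At a decision node $D$, step 1 therefore retains a best candidate for $u$, and steps 2 and 3 lose at most $\varepsilon$ against it. Thus
$$f(k_B,u)\le f(k_D,u)+\varepsilon\quad\text{for every child $B$ of $D$.}\tag{2}$$
We show by induction that
$$f(\ell,u)\le f(k_A,u)+h(A)\varepsilon\quad\text{for all }\ell\in\mathcal L(A).$$
At a leaf this is an equality. At a chance node, average the inequalities for the children with weights $p_B$, using $h(B)\le h(A)$. At a decision node, take a child $B$ with $\ell\in\mathcal L(B)$ and combine its inequality with (2), using $h(B)+1\le h(A)$. At the root, $h(R)\varepsilon=\delta$. □

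Recording the child that supplies each $k_D$ yields a policy inducing $k_R$.

The original analysis requires widths at most $\varepsilon/2$ to guarantee that step 2 stops, and so allows $\lceil\log_2(2\eta/\delta)\rceil$ queries per outcome. Proposition 2 removes this factor of two, and its constant is best possible.

**Example 2.** *Let $u(y)\in[0.2,0.3]$, $u(x)\in[0.45,0.55]$ and $u(z)\in[0.7,0.8]$ vary independently, and let $L=\{\ell^x,\frac12\ell^y+\frac12\ell^z\}$. The two expected utilities range independently over $[0.45,0.55]$. Hence $MMR(L,U)=0.1$, which is the width of each outcome.*

## 4 Implementation by Linear Programming

**Admissible utilities.** Benabbou and Perny represent utilities either by their values at the outcomes or by their weights in a spline basis. In both cases $u(x)=a_x\cdot b$, where the vectors $a_x$ are known and $b$ ranges over a polytope given by linear inequalities. Then $f(\ell,u)$ is linear in $b$, and each answer adds one linear inequality. The values $\overline u(x)$ and $\underline u(x)$ and the pairwise regrets are therefore values of linear programs. A lottery $\ell\in L$ is possibly optimal exactly when adding the constraints $f(\ell,u)\ge f(\ell',u)$, for $\ell'\in L$, leaves the polytope nonempty. Rational linear programs can be solved in time polynomial in their binary length [Khachiyan, 1979].

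**Size of the numbers.** The original analysis does not count bits. As a supplement, we check that ELICIT is also polynomial in the binary length of a rational input. The coordinates of all lotteries have the product of the denominators of the $p_B$ as a common denominator. So only the thresholds $\lambda$ need attention.

Multiply all constraints defining $U$ by a common denominator $c$ of the initial constraints and the vectors $a_x$. Up to sign, their left-hand sides are then always rows of one fixed integer matrix. Let $\Delta\ge1$ bound the absolute values of its subdeterminants. By Hadamard's inequality, $\log\Delta$ can be taken polynomial in the input length.

Suppose that $Q$ is a common denominator of the thresholds used so far. By Cramer's rule, each vertex of the current polytope has a common denominator $tQ$ with $1\le t\le\Delta$. The next threshold averages $a_x\cdot b$ over two vertices, so it has a denominator of the form $2ctt'Q$. All thresholds therefore have a common denominator at most $(2c\Delta^2)^q$. As they lie in $[0,1]$, they have polynomial length.

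## 5 Conclusion

We have reproved the exactness, regret and complexity guarantees of Benabbou and Perny for their own algorithms. Exactness follows from one induction, with no auxiliary result on dominance: a lottery that is optimal for some admissible utility is never lost. The regret bound follows from a second induction with the utility fixed. The query bound follows from an optimistic choice and bisection, and is slightly sharper than the original. None of these three arguments needs $U$ to be convex or closed. Its polyhedral form matters only for the running time.
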